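# Deterministic Super-Learning of Treatment Rules with an Oracle Inequality in Every Subgroup

Claude

*Autonomous unpublished manuscript*

## Abstract

The oracle inequality of Luedtke and van der Laan (2016) says that a super-learner of a treatment rule has nearly the risk of the best of $K$ combinations of candidates, with a remainder of order $\log K/m$ for a validation sample of size $m$. It concerns one population, one time point and a bounded loss. We construct a deterministic rule that satisfies this inequality simultaneously in each of $N$ overlapping subgroups, against each subgroup's own oracle. The remainder has order $\log(KN)/m$, which we show is optimal. The loss need not be convex, and boundedness can be dropped if a bound on the variance constant is supplied. The main new tool converts any randomized rule into a deterministic one, at a variance-dependent cost with no logarithmic factor. Applied backwards in time, the method competes with every complete regime in the library, even when all stagewise candidates are misspecified.

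**Keywords:** cross-validation; derandomization; dynamic treatment; multi-group learning; oracle inequality

## 1 Introduction

Suppose that patients are treated at several time points, and that each treatment may depend on a chosen summary of the patient's history. A dynamic treatment rule is a list of deterministic maps from these summaries to treatments. Luedtke and van der Laan [1] estimate the rule with the largest mean outcome by super-learning [2]. They work backwards in time and use cross-validation to select a convex combination of candidate estimators at each time point. Their main result, Theorem 2 of [1], compares the selected combination with the best one in average risk.

A guarantee on average leaves two gaps. The selected rule can be much worse than an available candidate within a clinically important subgroup. It can also be poor for the patients that a good earlier rule would send to it, in which case backward induction misses the best regime in the library. We close both gaps with one stronger oracle inequality.

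### 1.1 State of the art

Theorem 2 of [1] specializes a result of van der Laan, Dudoit and van der Vaart [3]. Related inequalities cover unbounded losses under moment conditions [4, 5], optimal margin-dependent remainders in classification [6], and leading constant one for the squared error of treatment effect estimates [7]. The conditional super-learner [8] selects candidates as a function of the covariates. All of these results control the risk in one population.

Guarantees in many subgroups at once are the subject of multi-group learning [9]. Building on Blum and Lykouris [10], Tosh and Hsu [11] obtain the rate $m^{-1/2}$ by a reduction to sleeping experts. Sun et al. [12] give a general condition under which this reduction has fast rates. The reduction returns a *randomized* predictor. For a convex loss one can average the randomness out, but the loss that defines the mean outcome under a rule is not convex.

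Less is known for deterministic predictors. The decision lists of [11], and their refinement in [13], have slower rates. Larsen, Montasser and Zhivotovskiy [14] derandomize classifiers on finite domains. Noarov and Roth [15] handle general covariates and reach $m^{-1/2}$ up to logarithmic factors. Okoroafor [16] obtains a deterministic predictor with a fast rate when every group has an error-free candidate. We know of no deterministic procedure that keeps the fast remainder and the leading constant $1+\lambda$ of [1] in overlapping subgroups, for a nonconvex loss and a misspecified library.

For several time points, Sakaguchi [17, 18] shows that backward induction within stagewise classes can miss the best regime. He proves guarantees for it when the later classes are correctly specified.

### 1.2 Super-learning in every subgroup

Theorem 1 and Corollary 2 give the subgroup oracle inequality for a deterministic rule. They need no convexity, no correct candidate and no condition on the covariate distribution. The bound of [1] is recovered by taking the whole population as one subgroup.

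Our estimator first builds a randomized rule and then rounds it. The first part uses known ideas: the reduction of [10–12, 16], the Prod algorithm with several learning rates [19–21], and clipping of loss differences against heavy tails [22].

The new part is the rounding result, Theorem 4. From [15] we take the idea of sorting a sample and using one random seed between neighboring values. The difficulty lies at covariate values of positive probability, which [15] treats with confidence intervals. We instead use two steps that never increase the expected clipped loss, however few observations share the covariate value. No confidence intervals or union bounds over covariate values are then needed, and the fast remainder survives.

### 1.3 Organization of article

Section 2 sets up the problem. Section 3 gives the estimator and its oracle inequality, and Section 4 states the rounding theorem. Section 5 treats complete regimes. Section 6 gives a lower bound, and Section 7 discusses limitations. Proofs are in the appendix. The letter $C$ denotes a universal constant whose value may change between occurrences.

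## 2 Formulation of the estimation problem

### 2.1 The oracle inequality in one population

Let $O\sim P_0$, and write $P_0\phi=E_{P_0}\phi(O)$. Let $X$ be the part of $O$ that a rule may use. In Theorem 2 of [1], $X=(A(0),V(1))$ consists of the first treatment and censoring indicators and a summary of the covariates. We allow any standard Borel range $\mathcal X$, which we identify with a Borel subset of $\mathbb R$.

We consider pointwise losses $\ell_f(O)=\ell(f(X),O)$, where $f$ ranges over the measurable functions from $\mathcal X$ into a fixed set of values. The squared error, mean outcome and weighted classification losses in Section 4 of [1] have this form. As in Theorem 2 of [1], the treatment and censoring mechanism $g_0$ that enters these losses is known.

Let $f_0$ minimize $P_0\ell_f$, and put $R(f)=P_0(\ell_f-\ell_{f_0})$. The conditions of that theorem are that, for all $f$,

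- **(C1)** $\sup_o|\ell_f(o)-\ell_{f_0}(o)|\le M_1$;
- **(C2)** $\operatorname{Var}_{P_0}(\ell_f-\ell_{f_0})\le M_2R(f)<\infty$.

A random split $B_n$ gives a training sample $P^0_{n,B_n}$ and a validation sample of size $np_n$. Let $\hat f_\alpha$, $\alpha\in G_n$, be a grid of $K(n)$ convex combinations of candidate estimators, and let $\alpha_n$ minimize the cross-validated risk. The theorem states that, for $\lambda>0$,

$$
E\,E_{B_n}R\big(\hat f_{\alpha_n}(P^0_{n,B_n})\big)\le(1+\lambda)\,E\min_{\alpha\in G_n}E_{B_n}R\big(\hat f_\alpha(P^0_{n,B_n})\big)+C(\lambda)\frac{\log K(n)}{np_n},\tag{1}
$$

where $C(\lambda)$ may depend on $P_0$.

### 2.2 Subgroups and mixed rules

Condition on the training sample. The grid is then a list of fixed functions $f_1,\dots,f_K$, and there are $m$ i.i.d. validation observations. Write $\ell_k=\ell_{f_k}$, and assume that the differences $\ell_k-\ell_l$ are square integrable.

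Let $\mathcal W$ be a finite family of measurable weights $w:\mathcal X\to[0,1]$, such as indicators of subgroups. Let $\pi$ be a probability vector on $\mathcal W$ with positive entries. Both may depend on the training sample. For a reference function $f_\circ$, usually $f_0$, define

$$R_w(f)=P_0[w(X)(\ell_f-\ell_{f_\circ})].$$

A *mixed rule* is a measurable map $q$ from $\mathcal X$ to the simplex with vertices $e_1,\dots,e_K$. Its loss is $\ell_q=\sum_kq_k(X)\ell_k$. A *pure rule* takes only vertex values, and we identify it with the function $x\mapsto f_{k(x)}(x)$ that it selects.

We call $(f_\circ,c,s)$, with $c>0$ and $s\ge0$, *admissible for $w$* if

$$
P_0[w(\ell_f-\ell_{f_\circ})^2]\le c\,\{R_w(f)+s\}<\infty\qquad\text{for every pure rule } f.\tag{2}
$$

Appendix B shows that (C2) gives (2) for every $w$, with $f_\circ=f_0$ and $s=0$. The slack $s$ lets us also treat problems in which (C2) fails.

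## 3 A deterministic super-learner for subgroups

### 3.1 The estimator

Fix a level $M>0$ and let $\psi(y)=\max\{-M,\min(y,M)\}$. For mixed rules $q'$ and $q$, define two functions of $O$:

$$
D(q',q)=\sum_{k,l}q'_k(X)q_l(X)\,\psi(\ell_k-\ell_l),\qquad S(q',q)=\sum_{k,l}q'_k(X)q_l(X)\,(\ell_k-\ell_l)^2.
$$

If no difference is clipped, then $D(q',q)=\ell_{q'}-\ell_q$.

Put $m_0=\lceil m/2\rceil$ and $\mu=m/16$. The first $m_0$ observations are used in Step 0. From the others, take four consecutive blocks with independent Poisson$(\mu)$ sizes. If there are too few observations for this, let all four blocks be empty. Random draws in the algorithm use independent seeds.

**Algorithm 1.**

*Step 0 (mix).* For each index $i=(w,k,j)$ with $j\ge1$ and $2^j\le m$, set

$$\eta_j=2^{-j}/M,\qquad W_i^0=\omega_i=\frac{\pi_w}{Kj(j+1)}.$$

For $t=1,\dots,m_0$, let

$$
q^t(x)=\frac{\sum_iW_i^{t-1}\eta_jw(x)e_k}{\sum_iW_i^{t-1}\eta_jw(x)},\qquad W_i^t=W_i^{t-1}\{1+\eta_jw(X_t)D(q^t,e_k)(O_t)\},
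$$

with $q^t(x)=e_1$ if the denominator vanishes. Let $q^{(0)}=m_0^{-1}\sum_tq^t$.

*Step 1 (round between observed values).* Let $\mathcal X_*$ be the set of $X$-values in block 1. It cuts the rest of $\mathbb R$ into open intervals, called cells. Draw one uniform variable $U_I$ on $(0,1)$ for each cell $I$. For $x\in I$, set $q^{(1)}(x)=e_k$, where $k$ is the least index with $\sum_{l\le k}q_l^{(0)}(x)\ge U_I$. On $\mathcal X_*$, keep $q^{(1)}=q^{(0)}$.

The remaining steps change the rule only on $\mathcal X_*$. At $x\in\mathcal X_*$ they use only observations with $X=x$.

*Step 2 (reduce to two candidates).* Write $q=q^{(1)}(x)$, and let $\Gamma_k$ be the sum of $D(e_k,q^{(1)})$ over block 2. Put $\Gamma^+=\sum_kq_k\max(\Gamma_k,0)$. Draw $q^{(2)}(x)$ from the following list, in which $k$ and $l$ range over the support of $q$:

- for $\Gamma_k=0$, take $e_k$ with probability $q_k$;
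- for $\Gamma_k>0>\Gamma_l$, take $(\Gamma_ke_l-\Gamma_le_k)/(\Gamma_k-\Gamma_l)$ with probability $q_kq_l(\Gamma_k-\Gamma_l)/\Gamma^+$.

*Step 3 (choose one).* If $q^{(2)}(x)$ is a vertex, keep it. Otherwise write it as $pe_k+(1-p)e_l$ and put $\delta=\psi(\ell_k-\ell_l)/M$. From block 3 compute

$$
\hat\eta=\min\Big\{\frac12,\ \frac{|\sum\delta(O_i)|}{8\sum\delta(O_i)^2}\Big\},\qquad 0/0=0.
$$

Pass through block 4, replacing $p$ by $p-\hat\eta\,p(1-p)\delta(O_i)$ at each observation. Set $q^{(3)}(x)=e_k$ with probability equal to the final $p$, and $q^{(3)}(x)=e_l$ otherwise.

*Return* the pure rule $\hat f=q^{(3)}$.

Random numbers are used only during fitting, as they are in cross-validation. The fitted rule is a fixed function of $X$. The number of arithmetic operations is polynomial in $m$, $K$ and $|\mathcal W|$.

### 3.2 The oracle inequality

Write $\iota(y)=\log\log(16+y)$, so that $\iota\ge1$ on $[0,\infty)$.

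**Theorem 1.** *There is a random variable $Z\ge0$ with $Ee^Z\le6$ for which the following holds. Let $w\in\mathcal W$, let $(f_\circ,c,s)$ be admissible for $w$, and let $\lambda\in(0,1]$. Suppose that either*

1. *$|\ell_k-\ell_l|\le M$ almost surely for all $k,l$, or*
2. *$M\ge16c/\lambda$.*

*Then, simultaneously for all such choices,*

$$
R_w(\hat f)\le(1+\lambda)\min_kR_w(f_k)+\lambda s+C\Big(M+\frac c\lambda\Big)\frac{\log(K/\pi_w)+\iota\big(c/(\lambda M)\big)+Z}{m}.\tag{3}
$$

By Markov's inequality, $Z\le\log(6/\varepsilon)$ with probability at least $1-\varepsilon$. The algorithm does not use $\varepsilon$ or $s$. In the first case it does not use $c$ or $\lambda$ either.

To compare with (1), let $\hat f_{B_n}$ be the output of Algorithm 1 on the validation sample, with library $\{\hat f_\alpha(P^0_{n,B_n}):\alpha\in G_n\}$. Take $f_\circ=f_0$. Let $\epsilon_0$ be the smaller of the marginal probabilities of the two first treatments, which is positive under the positivity assumption of [1].

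**Corollary 2.** *Suppose that (C2) holds, $K(n)\ge2$ and $\lambda\in(0,1]$. Then*

$$
E\,E_{B_n}\max_{w\in\mathcal W}\Big\{R_w(\hat f_{B_n})-(1+\lambda)\min_{\alpha\in G_n}R_w\big(\hat f_\alpha(P^0_{n,B_n})\big)-C(\lambda)\frac{\log(K(n)/\pi_w)}{np_n}\Big\}\le0\tag{4}
$$

*in each of the following cases.*

*(a) Condition (C1) also holds, and $M=\sup_{z,z',o}|\ell(z,o)-\ell(z',o)|$. One estimator then satisfies (4) for all $\lambda$, with $C(\lambda)=C(c/\lambda)\,\iota(c/(\lambda M))$ and $c=M_1+M_2$.*

*(b) The loss may be unbounded, and $M=16c/\lambda$ for some $c\ge M_2/\epsilon_0$. Then $C(\lambda)=Cc/\lambda$.*

Case (a) has the hypotheses of [1] and needs no knowledge of $P_0$ beyond the loss. If $w\equiv1$ is given mass $\pi_w=1/2$, then (4) implies the bound (1) for $\hat f_{B_n}$, however many other subgroups are included. Protecting the subgroups therefore does not change the order of the overall remainder.

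Without (C2), the same estimator has leading constant one and the slower rate.

**Corollary 3.** *If $|\ell_k-\ell_l|\le M$ almost surely for all $k,l$, then for all $w\in\mathcal W$,*

$$
P_0[w\ell_{\hat f}]-\min_kP_0[w\ell_k]\le CM\sqrt{\frac{P_0w\,\{\log(K/\pi_w)+\iota(m)+Z\}}{m}}.
$$

## 4 Rounding a randomized rule

Simple ways of rounding lose the constant $1+\lambda$. Suppose that a mixed rule gives each of two treatments probability $1/2$, and that the best treatment differs between two subgroups. A majority vote with fixed tie-breaking, or a single shared coin flip, doubles the regret in one subgroup. A separate coin for each covariate value still does so with constant probability when the subgroups are single covariate values. Outcomes must therefore be used in the rounding.

The next theorem bounds the cost of Steps 1–3. It applies to any mixed input rule and to every weight, whether or not that weight belongs to $\mathcal W$. Put $\kappa=1024$.

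**Theorem 4.** *Apply Steps 1–3 to an arbitrary mixed rule $q^{(0)}$, using four independent i.i.d. samples with independent Poisson$(\mu)$ sizes. For $r=1,2,3$, every measurable $w:\mathcal X\to[0,1]$ and every $0\le\theta\le1/(\kappa M)$,*

$$
E\exp\Big\{\mu P_0\big[w\,\{\theta D(q^{(r)},q^{(r-1)})-\kappa\theta^2S(q^{(r)},q^{(r-1)})\}\big]\Big\}\le1.\tag{5}
$$

This has the form of Bernstein's inequality for an average of $\mu$ observations. Up to constants, each step costs no more than the sampling error in comparing two fixed rules. The bound does not involve $K$ or the number of covariate values, and the procedure does not depend on $\theta$.

Step 2 uses the decomposition of a centered law into centered two-point laws, familiar from the Skorokhod embedding. It preserves the rule in expectation and its empirical score exactly. Step 3 uses a replicator update, whose monotonicity in expectation is classical in the theory of learning rules [23]. We show that, with the step size taken from a pilot block, it also has the tails required in (5).

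## 5 Sequential super-learning of a complete regime

Let there be $T$ binary treatments $A(0),\dots,A(T-1)$ and an outcome with $|Y|\le1$. Let $X_t$ consist of the earlier treatments and the covariate summary available at time $t$. As in Section 2.1 of [1], where $T=2$, assume positivity and that $X_{t-1}$ is a function of $X_t$.

Let $\Omega=I(\text{uncensored})/g_0(O)$, and suppose that $\Omega\le M$. Expectation under the G-computation distribution of a regime $d=(d_0,\dots,d_{T-1})$ is

$$E_d\phi=P_0\Big[\Omega\,\phi\prod_tI\{A(t)=d_t(X_t)\}\Big].$$

Let $\bar Q_t$ be the blip functions and $d_t^*=I(\bar Q_t>0)$ the optimal regime. Their definitions are recalled in Appendix C.

Take a finite library $\mathcal D$ of regimes, for instance a product of stagewise grids, and a finite family $\mathcal U$ of baseline weights $u(X_0)\in[0,1]$. Define

$$
\operatorname{Reg}_u(d)=E_{d^*}[uY]-E_d[uY],\qquad \tau_{u,d}(h)=\max_tE_d\big[u\,I\{|\bar Q_t(X_t)|<h\}\big].
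$$

Split $m\ge T$ validation observations into $T$ parts of size $\lfloor m/T\rfloor$. For $t=T-1,\dots,0$, obtain $\hat d_t$ by running Algorithm 1 on part $t$. Use the candidates $\{d_t:d\in\mathcal D\}$, the loss

$$\ell^t(z,O)=-\Omega Y\,I\{A(t)=z\}\prod_{t'>t}I\{A(t')=\hat d_{t'}(X_{t'})\},$$

and a uniform $\pi$ on the weights

$$w_{u,d}=u(X_0)\prod_{t'<t}I\{A(t')=d_{t'}(X_{t'})\},\qquad(u,d)\in\mathcal U\times\mathcal D.$$

Thus the patients who have so far followed a candidate regime form a subgroup. Let $d^{[t]}$ be the regime that follows $d$ before time $t$ and $\hat d$ from time $t$ onward. In particular $d^{[0]}=\hat d$.

**Theorem 5.** *There is $Z\ge0$ with $Ee^Z\le6$ such that, simultaneously for all $u\in\mathcal U$, $d\in\mathcal D$, $0\le t<T$, $\lambda\in(0,1]$ and $h\in(0,2]$,*

$$
\operatorname{Reg}_u(d^{[t]})\le(1+\lambda)\operatorname{Reg}_u(d)+\lambda h\,\tau_{u,d}(h)+\frac{CMT^3}{\lambda h}\cdot\frac{\log(|\mathcal U||\mathcal D|)+\iota\big(4T/(\lambda h)\big)+Z}{m}.
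$$

At $t=0$ this is an oracle inequality for the mean outcome of the complete fitted regime. The remainder has order $1/m$ when the blips are bounded away from zero, although no margin condition is needed for the bound to hold. At $t>0$ it says that patients who began on any candidate regime lose little by switching to $\hat d$.

**Example.** Let $T=2$, with no covariates and the four static regimes as candidates. Let the mean outcomes under $(0,0),(0,1),(1,0),(1,1)$ be $1/2,\ 0,\ 1/2,\ 3/4$. Convex combinations of constant latent functions are constant, so they add no new rules.

The second time point risk in [1] sums over the first treatment. Its oracle therefore chooses second treatment $0$, and backward induction ends with mean outcome $1/2$ instead of $3/4$. Joint maximization chooses $(1,1)$, but a patient switched from $(0,0)$ to its second rule loses $1/2$. By Theorem 5, $\hat d$ avoids both losses as $m\to\infty$. □

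## 6 Optimality of the remainder

With uniform $\pi$, $s=0$ and $M=16c/\lambda$, the expected remainder in (3) is at most $Cc\log(2K|\mathcal W|)/(\lambda m)$. The next result shows that this dependence on $c$, $\lambda$, $m$, $K$ and $|\mathcal W|$ cannot be improved. Its single-population case parallels the lower bound of Lecué [6].

**Theorem 6.** *Let $c\ge4$ and $0<\lambda\le1/4$. Let $r\ge1$ be an integer and $m\ge rc^2/\lambda^2$. For each of $(K,|\mathcal W|)=(2,2^r)$ and $(2^r,1)$, there are a library, a family $\mathcal W$ and a set of single time point randomized trials with the following properties. The mean outcome loss has $|\ell_k-\ell_l|\le2$, the triple $(f_0,c,0)$ is admissible for every $w$, and every estimator satisfies*

$$
\sup_{P_0}E\max_{w\in\mathcal W}\Big\{R_w(\hat f)-(1+\lambda)\min_kR_w(f_k)\Big\}\ge\frac{rc}{1024\,\lambda m}.
$$

## 7 Discussion

The hypotheses behind (1) support a considerably stronger conclusion. One deterministic rule can match a separate oracle in each subgroup at the optimal rate, and this property makes backward induction valid under misspecification. The example shows that the estimator has to change, since no single convex combination has this property.

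Some limits remain. Like (1), our results concern a finite grid, candidates fitted on the training sample, and a known $g_0$. We also require a pointwise loss, which excludes those double robust losses in the appendix of [1] that integrate the rule over unobserved covariate values. For unbounded losses, $M$ must be tuned using a bound on $c$. Finally, the constants are large and the fitted rule can be irregular in $x$. We have not studied its practical performance.

## Appendix

We use the following pointwise facts. Both $D$ and $S$ are bilinear, and

$$D(q,q)=0,\qquad|D|\le M,\qquad D^2\le S,\qquad S(q,q)\le2S(q',q).\tag{6}$$

The first holds because $\psi$ is odd, and the third follows from Jensen's inequality. For the last, $S(q,q)$ is twice the variance of $\ell_l$ under $l\sim q$, while $S(q',q)$ is at least that variance.

If $\Sigma$ is the sum of a Poisson$(\mu)$ number of i.i.d. copies of $g$, then $\operatorname{Var}\Sigma=\mu Eg^2$. Moreover, $e^{-y}\le1-y+y^2$ for $|y|\le1$, so

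$$Ee^{-\tau\Sigma}\le\exp\{-\mu(\tau Eg-\tau^2Eg^2)\}\qquad\text{when }|\tau g|\le1.\tag{7}$$

### A Proof of Theorem 4

For each step we condition on the earlier steps, and write $q$ for its input and $q'$ for its output.

#### A.1 Step 1

Define the finite measure $\nu(I)=P_0[I(X\in I)\,wS(q,q)]$. For a cell $I$, put

$$p_I=P_0(X\in I),\qquad\xi_I=P_0[I(X\in I)\,wD(q',q)].$$

Since $q'=q$ on $\mathcal X_*$, we have $P_0[wD(q',q)]=\sum_I\xi_I$.

Given block 1, the $\xi_I$ are independent, and $Eq'(x)=q(x)$. By (6) and the Cauchy–Schwarz inequality, they satisfy $E\xi_I=0$, $|\xi_I|\le Mp_I$ and $E\xi_I^2\le p_I\nu(I)$. Using $e^y\le1+y+\frac12y^2e^{|y|}$, $\theta M\le1/4$ and $y/2\le e^{y/4}$, we get

$$E[e^{\theta\mu\xi_I}\mid\text{block 1}]\le1+\theta^2\mu\,\nu(I)\,e^{\mu p_I/2}.$$

Expanding the product over cells gives

$$
Ee^{\theta\mu\sum_I\xi_I}\le\sum_{j\ge0}\frac{(\theta^2\mu)^j}{j!}\int EH(x_1,\dots,x_j)\,d\nu^j.\tag{8}
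$$

Here $H=\exp\{\frac\mu2\sum_ip_{I_i}\}$ if $x_1,\dots,x_j$ lie in $j$ different cells $I_1,\dots,I_j$, and $H=0$ otherwise.

We claim that $EH\le4^j$ for $\nu^j$-almost all arguments. Let $\chi$ be the quantile function of $X$, and let $\Pi$ be a Poisson process of rate $\mu$ on $\mathbb R$. Represent the $X$-values in block 1 as $\chi(\Pi\cap(0,1))$. Since $\nu$ is absolutely continuous with respect to the law of $X$, we may assume $x_i=\chi(t_i)$ for fixed $t_i\in(0,1)$.

Let $G_i^-$ and $G_i^+$ be the distances from $t_i$ to the nearest points of $\Pi$ on its left and right. The preimage under $\chi$ of a cell $I$ is an interval of length $p_I$ containing no point of $\Pi$. So when $H>0$, we have $p_{I_i}\le G_i^-+G_i^+$. In addition, $H>0$ implies the event $\mathcal E$ that every two of the $t_i$ are separated by a point of $\Pi$.

For fixed $y_i^\pm\ge0$,

$$
\Pr\big(\mathcal E,\ G_i^\pm>y_i^\pm\text{ for all }i\text{ and both signs}\big)\le\exp\Big\{-\mu\sum_i(y_i^-+y_i^+)\Big\}.\tag{9}
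$$

Indeed, up to a null set the event requires the intervals $[t_i-y_i^-,t_i+y_i^+]$ to be free of points. If two of them meet, this contradicts $\mathcal E$. If they are disjoint, the right side is their void probability.

Let $\Lambda$ be the measure on $[0,\infty)$ with a unit atom at $0$ and density $\frac\mu2e^{\mu y/2}$. Then $e^{\mu G/2}=\int I(G>y)\,\Lambda(dy)$ for $G>0$, and $\int e^{-\mu y}\Lambda(dy)=2$. Integrating (9) against $\Lambda^{2j}$ proves the claim.

Thus (8) is at most $\exp\{4\theta^2\mu P_0[wS(q,q)]\}$. The last inequality in (6) now gives (5), since $\kappa\ge8$.

#### A.2 Reduction to one covariate value

In Steps 2 and 3, values outside $\mathcal X_*$ and values of probability zero contribute nothing positive to the exponent in (5). At any other $x$, each block contains a Poisson number of observations, with mean $\mu_x=\mu P_0(X=x)$, from the conditional law $P_x$. These samples are independent across values and across blocks. It therefore suffices to prove

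$$
E\exp\{\mu_xP_x[\theta D(q',q)-\kappa\theta^2S(q',q)]\}\le1\qquad\text{for }0\le\theta\le1/(\kappa M).\tag{10}
$$

To obtain (5), apply (10) with $\theta w(x)$ in place of $\theta$, use $w^2\le w$, and multiply over $x$.

#### A.3 Step 2

By (6), $\sum_kq_k\Gamma_k=0$. Summing over the list in Step 2 then shows that its probabilities add to one and that $E[q'\mid\text{block 2}]=q$. Every entry of the list satisfies $\sum_kq'_k\Gamma_k=0$.

Put

$$y_k=\mu_xP_x[\theta D(e_k,q)-\kappa\theta^2S(e_k,q)]-\theta\Gamma_k.$$

The exponent in (10) equals $\sum_kq'_ky_k$. By (6) and (7), $Ee^{y_k}\le1$. Jensen's inequality gives

$$Ee^{\sum_kq'_ky_k}\le E\sum_kq'_ke^{y_k}=\sum_kq_kEe^{y_k}\le1.$$

#### A.4 Step 3

Rescale so that $M=1$. If $q(x)$ is a vertex there is nothing to prove, so let $q(x)=pe_k+(1-p)e_l$ with $0<p<1$. The step is symmetric in $k$ and $l$, so we may assume $\Delta=P_x\delta\ge0$. Put

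$$v=P_x\delta^2,\qquad a=\theta\mu_x\Delta,\qquad b=\kappa\theta^2\mu_xv.$$

Let $\rho$ be the conditional probability, given $\hat\eta$, that the output is $e_k$. For that output, $P_xD(q',q)=(1-p)\Delta$ and $P_xS(q',q)\ge(1-p)v$. For the output $e_l$, we have $P_xD(q',q)=-p\Delta$ and $P_xS(q',q)\ge pv$. So it suffices to show that

$$J:=E\big[\rho\,e^{(1-p)(a-b)}+(1-\rho)\,e^{-p(a+b)}\big]\le1.\tag{11}$$

We need two bounds on $\rho$. Each update has nonpositive conditional mean, so $\rho\le p$. An update from a current value $\tilde p$ multiplies the odds $\tilde p/(1-\tilde p)$ by

$$\frac{1-\hat\eta(1-\tilde p)\delta}{1+\hat\eta\tilde p\delta}\le1-\hat\eta\delta+2\hat\eta^2\delta^2.$$

Given $\hat\eta$, the expected final odds are therefore at most $e^{-y}p/(1-p)$, where $y=\mu_x(\hat\eta\Delta-2\hat\eta^2v)$. A probability is an increasing concave function of its odds, so

$$\rho\le\frac{pe^{-y}}{pe^{-y}+1-p}.\tag{12}$$

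*Case 1: $b\ge a$.* Both exponents in (11) are nonpositive.

*Case 2: $2a^2\le b<a$.* Here $a<1/2$, so both exponents lie in $[-1,1]$. The integrand increases with $\rho$. Replace $\rho$ by $p$ and use $e^z\le1+z+z^2$ to obtain

$$J\le1+p(1-p)(4a^2-2b)\le1.$$

*Case 3: $b<\min(a,2a^2)$.* Now $\Delta>\kappa\theta v>0$, and

$$\zeta:=\mu_x\Delta^2/v=\kappa a^2/b>\kappa\max(a,1/2).$$

Let $\mathcal G=\{2\theta\le\hat\eta\le\Delta/(4v)\}$. We first show that

$$\varepsilon:=\Pr(\mathcal G^c)\le\tfrac12e^{-2a}.\tag{13}$$

If $\hat\eta<2\theta$, then the block 3 sum of $g=\delta-16\theta\delta^2$ is nonpositive. We have $P_xg\ge\Delta/2$ and $|g|\le2|\delta|$. Chebyshev's inequality bounds the probability by $16/\zeta\le1/32$. Inequality (7) with $\tau=\kappa\theta/16$ bounds it by $e^{-\mu_x\tau\Delta/4}=e^{-16a}$. The geometric mean of these two bounds is at most $\frac14e^{-2a}$.

The event $\hat\eta>\Delta/(4v)$ is possible only if $\Delta<2v$. It implies that one of $g_\pm=(2\Delta/v)\delta^2\pm\delta$ has a nonpositive block 3 sum. We have $P_xg_\pm\ge\Delta$ and $|g_\pm|\le5|\delta|$. Inequality (7) with $\tau=\Delta/(50v)$ bounds the probability by $2e^{-\zeta/100}$. Since $\zeta\ge256+512a$, this is at most $\frac14e^{-2a}$. This proves (13).

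Let $\phi(z)=pe^{(1-p)z}+(1-p)e^{-pz}$, and drop $b$ from (11), which only increases $J$. On $\mathcal G$ we have $y\ge a$, so (12) bounds the integrand by $1/\phi(-a)$. On $\mathcal G^c$, the inequality $\rho\le p$ bounds it by $\phi(a)$. Hence

$$J-1\le\varepsilon\{\phi(a)-1\}-(1-\varepsilon)\frac{\phi(-a)-1}{\phi(-a)}.$$

Direct differentiation gives $\phi'(z)=-e^{(1-2p)z}\phi'(-z)\ge0$ for $z\ge0$. Integrating over $[0,a]$ yields

$$0\le\phi(a)-1\le e^a\{\phi(-a)-1\}.$$

Also $\phi(-a)\le e^a$. Thus $J\le1$ whenever $\varepsilon e^{2a}\le1-\varepsilon$, and this holds by (13). □

### B Proofs for Section 3

#### Proof of Theorem 1

*The mixed rule.* At time $t$, the change in $\sum_iW_i^t$ is a multiple of $D(q^t,q^t)(O_t)=0$. All update factors lie in $[1/2,3/2]$, and $\sum_i\omega_i\le1$. Hence $0<W_i^t\le1$.

Fix $i=(w,k,j)$ and let

$$a_t=\eta_jP_0[w(D-2\eta_jS)(q^t,e_k)].$$

Since $(1+y)^{-1}\le1-y+2y^2$ for $|y|\le1/2$, the conditional mean of $W_i^{t-1}/W_i^t$ given the past is at most $e^{-a_t}$. So $e^{a_1+\dots+a_t}\,\omega_i/W_i^t$ is a supermartingale starting at one. Using $W_i^{m_0}\le1$ and bilinearity, we obtain

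$$E\exp\{m_0\eta_jP_0[w(D-2\eta_jS)(q^{(0)},e_k)]\}\le1/\omega_i.\tag{14}$$

*A simultaneous bound.* Extend the validation sample by an infinite fictitious i.i.d. sequence, so that the Poisson blocks always exist. The resulting procedure agrees with Algorithm 1 outside the event $\mathcal F$ that the total block size exceeds $m/2$. This total is Poisson$(m/4)$, so

$$\Pr(\mathcal F)\le2^{-m/2}e^{m/4}\le e^{-m/11}.$$

For the extended procedure, define $\Phi$ as a sum over $i$ of the following terms:

- $\omega_i^2$ times the exponential in (14);
- $\omega_i$ times each of the three exponentials in (5), with $\theta=\eta_j/512$.

This $\theta$ is allowed, and $\kappa\theta=2\eta_j$. By (14) and Theorem 4, $E\Phi\le4$. Set $Z=\log(1+\Phi)$ outside $\mathcal F$ and $Z=m/11$ on $\mathcal F$. Then $Ee^Z\le6$.

Write $q^{(-1)}=e_k$. We claim that, for all $w$, all $k$, all $j\ge1$ and $r=0,1,2,3$,

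$$
P_0[w(D-2\eta_jS)(q^{(r)},q^{(r-1)})]\le\varepsilon_i:=\frac{2^{13}\{\log(1/\omega_i)+Z\}}{\eta_jm},\tag{15}
$$

where $\eta_j$ and $\omega_i$ are given by the formulas of Step 0 for all $j$. Outside $\mathcal F$ and for $2^j\le m$, this holds because each term of $\Phi$ is at most $e^Z$. In the remaining cases $\varepsilon_i\ge M$, while the left side is at most $M$.

*Self-bounding.* Put $\tilde R(q)=P_0[w(\ell_q-\ell_{f_\circ})]+s$. A mixed rule is an average of pure rules, obtained by using one common seed as in Step 1. So (2) implies

$$P_0\Big[w\sum_kq_k(\ell_k-\ell_{f_\circ})^2\Big]\le c\tilde R(q).$$

In particular $\tilde R\ge0$, and $P_0[wS(q',q)]\le2c\{\tilde R(q')+\tilde R(q)\}$.

Let $\beta=0$ in the first case of the theorem and $\beta=1/(4M)$ in the second. Since $|y-\psi(y)|\le y^2/(4M)$, both cases give $\ell_{q'}-\ell_q\le D(q',q)+\beta S(q',q)$.

Take the least $j\ge1$ with $\eta_j\le\lambda/(128c)$. Then $2c(2\eta_j+\beta)\le\gamma:=\lambda/16$, and (15) yields

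$$(1-\gamma)\tilde R(q^{(r)})\le(1+\gamma)\tilde R(q^{(r-1)})+\varepsilon_i,\qquad r=0,1,2,3.$$

We have $\{(1+\gamma)/(1-\gamma)\}^4\le e^{8\lambda/15}\le1+\lambda\le2$. Iterating four times gives

$$\tilde R(q^{(3)})\le(1+\lambda)\tilde R(e_k)+8\varepsilon_i.$$

Finally, $1/\eta_j\le\max(2M,256c/\lambda)$ and $\log\{j(j+1)\}\le C\iota(c/(\lambda M))$. Minimizing over $k$ proves (3). □

#### Proof of Corollary 2

Fix a pure rule $f$ and a measurable set $\mathcal A\subseteq\mathcal X$. The function equal to $f$ on $\mathcal A$ and to $f_0$ elsewhere has excess loss $\xi=I(X\in\mathcal A)(\ell_f-\ell_{f_0})$. So $P_0\xi\ge0$ and $\operatorname{Var}\xi\le M_2P_0\xi$.

In case (a), it follows that $P_0\xi^2\le(M_1+M_2)P_0\xi$.

In case (b), suppose first that the first treatment is constant on $\mathcal A$. Then $P_0(X\in\mathcal A)\le1-\epsilon_0$, and the Cauchy–Schwarz inequality gives $(P_0\xi)^2\le(1-\epsilon_0)P_0\xi^2$. Hence $P_0\xi^2\le(M_2/\epsilon_0)P_0\xi$. A general $\mathcal A$ is a disjoint union of two such sets, and both sides of this inequality are additive.

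Writing $w=\int_0^1I(w>t)\,dt$ shows that $(f_0,c,0)$ is admissible for every $w$ in both cases. In case (a) we also have $M\le2M_1\le2c$. Apply Theorem 1 conditionally on the split and the training sample. The terms $\iota$ and $EZ\le\log6$ can be absorbed in $C(\lambda)$, because $\log(K(n)/\pi_w)\ge\log2$. □

#### Proof of Corollary 3

Let $f_\circ$ be the best candidate for $w$. Every pure rule has $|\ell_f-\ell_{f_\circ}|\le M$, so $(f_\circ,M,2MP_0w)$ is admissible. Let $H=\log(K/\pi_w)+\iota(m)+Z$. If $H\le mP_0w$, apply (3) with $\lambda=\{H/(mP_0w)\}^{1/2}\ge m^{-1/2}$. Otherwise the trivial bound $MP_0w$ suffices. □

### C Proof of Theorem 5

Under the probability measure $dP^*=2^{-T}\Omega\,dP_0$, there is no censoring and treatments are fair coin flips. Define $F_T=Y$ and, backwards in $t$,

$$Q_t(x,a)=E^*[F_{t+1}\mid X_t=x,A(t)=a],\qquad F_t=\max_aQ_t(X_t,a).$$

The blip function is $\bar Q_t=Q_t(\cdot,1)-Q_t(\cdot,0)$.

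On the history preceding $A(t+1)$, or on the full data when $t=T-1$, the law under $d$ has density $2^{t+1}\prod_{t'\le t}I\{A(t')=d_{t'}(X_{t'})\}$ with respect to $P^*$. This density and $u$ are functions of $(X_t,A(t))$. Hence $E_d[uF_{t+1}]=E_d[uQ_t(X_t,d_t(X_t))]$. Telescoping gives the usual regret decomposition [24]:

$$\operatorname{Reg}_u(d)=\sum_tE_d\big[u\,|\bar Q_t(X_t)|\,I\{d_t(X_t)\ne d_t^*(X_t)\}\big].\tag{16}$$

Fix $t$, condition on the later fitted rules, and write $w=w_{u,d}$ and $\tau=\tau_{u,d}(h)$. For a rule $f$ at time $t$, let $G(f)$ be $\operatorname{Reg}_u$ of the regime that follows $d$ before $t$, uses $f$ at $t$, and follows $\hat d$ afterwards. With $f_\circ=d_t^*$, we have $R_w(f)=G(f)-G(d_t^*)$.

Use $\Omega^2Y^2\le M\Omega$, sum over the two values of $A(t)$, and then apply (16). This gives

$$
P_0[w(\ell^t_f-\ell^t_{f_\circ})^2]\le2M\,E_d[u\,I\{f(X_t)\ne d_t^*(X_t)\}]\le\frac{2M}h\{G(f)+h\tau\}.
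$$

So the triple with $c=2M/h$ and $s=G(d_t^*)+h\tau$ is admissible.

Note that $G(\hat d_t)=\operatorname{Reg}_u(d^{[t]})$ and $G(d_t)=\operatorname{Reg}_u(d^{[t+1]})$, where $d^{[T]}=d$. The first case of Theorem 1, with $\lambda/(2T)$ in place of $\lambda$, gives

$$
\operatorname{Reg}_u(d^{[t]})+h\tau\le\Big(1+\frac\lambda{2T}\Big)\{\operatorname{Reg}_u(d^{[t+1]})+h\tau\}+\frac{CMT^2}{\lambda hm}\Big\{\log(|\mathcal U||\mathcal D|)+\iota\Big(\frac{4T}{\lambda h}\Big)+Z_t\Big\},
$$

with $Ee^{Z_t}\le6$. Iterate this inequality, using $(1+\lambda/(2T))^T\le1+\lambda$. The average $Z=T^{-1}\sum_tZ_t$ satisfies $Ee^Z\le6$ by convexity. □

### D Proof of Theorem 6

We use Assouad's method. Put

$$h=2/c,\qquad\epsilon=4\lambda,\qquad\rho=1/(8mh^2\epsilon^2),$$

so that $r\rho<1$. The covariate space has $r$ strata, each made of $N$ points of probability $\rho/N$, and one further point $x_0$ with the remaining mass.

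Let $A$ be a fair coin and $Y=(2A-1)\xi$. Here $\xi\in\{-1,1\}$ has $E[\xi\mid X,A]=h\,b(X)$, for a sign function $b$ with $b(x_0)=1$. The mean outcome loss $\ell(z,O)=-2YI(A=z)$ satisfies $\ell(1,O)-\ell(0,O)=-2\xi$. Therefore

$$f_0=I(b=1),\qquad R_w(f)=2hP_0[wI(f\ne f_0)],$$

and (2) holds with equality for $(f_0,c,0)$.

In the first design, the library consists of the two constant rules, and $\mathcal W$ consists of the indicators of all unions of strata. In the second, $\mathcal W=\{1\}$, and the library consists of the rules that are constant on each stratum and treat at $x_0$.

Draw independent uniform signs $\sigma_1,\dots,\sigma_r$. Given these, draw the values of $b$ independently, with mean $\epsilon\sigma_j$ in stratum $j$. Let $f_\sigma$ treat at $x_0$ and in exactly the strata with $\sigma_j=1$. With $\bar w=I(X\ne x_0)$, put

$$\Xi=R_{\bar w}(\hat f)-(1+\lambda)R_{\bar w}(f_\sigma).$$

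In the second design the maximum in the theorem is at least $\Xi$. In the first it is at least $\Xi/2$, as is seen by splitting the strata according to $\sigma_j$. Also $ER_{\bar w}(f_\sigma)=hr\rho(1-\epsilon)$.

To evaluate $ER_{\bar w}(\hat f)$, add an independent test point. Except with probability at most $(m+1)^2/N$, no point of a stratum occurs twice among the $m+1$ covariates. So, up to an error that vanishes as $N\to\infty$ uniformly over estimators, we may give each observation and the test point its own independent value of $b$.

In this model, $\xi$ has mean $h\epsilon\sigma_j$ in stratum $j$. Changing $\sigma_j$ changes the law of the sample by a Kullback–Leibler divergence of

$$m\rho\,h\epsilon\log\frac{1+h\epsilon}{1-h\epsilon}\le4m\rho h^2\epsilon^2=\frac12.$$

By Pinsker's inequality, at a test point in stratum $j$ the estimator disagrees with $f_\sigma$ with probability at least $1/4$. It therefore disagrees with $f_0$ with probability at least $(1-\epsilon)/2+\epsilon/4$. Hence

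$$E\Xi\ge hr\rho\,(\epsilon/2-\lambda)-o(1)=\frac{rc}{256\,\lambda m}-o(1).$$

Taking $N$ large proves the theorem. □
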